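# RP-Market: Trading Traffic Migration for Social Welfare in Anycast Edge SLA Leases

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the EA-Market auction of Yu et al., an application owner leases a service guarantee and never sees the routes behind it. The provider could therefore re-provision a lease after accepting it. We ask how much social welfare each unit of re-provisioning buys.**

**We study *anycast* requests: asynchronous applications with splittable traffic, a common resource profile and non-binding delay bounds. Requests are small, and their value range and durations are bounded by constants. Let $n$ bound both the number of nodes and the ratio of total computing capacity to the smallest capacity. If the provider may move $r$ units of traffic per unit admitted, every online algorithm has competitive ratio $\Omega(1+\frac{\log n}{1+r})$. We give a truthful mechanism that matches this bound for $r\le(\log n)^{1-\delta}$ with any fixed $\delta>0$, and for $r\ge 2\lceil\log_2 n\rceil+2$. In between, it is within a factor $O(\log\log n)$. For synchronous applications, centralized applications or binding delay bounds, even unlimited migration leaves a ratio of $\Omega(\log n)$.**

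***Index Terms*—Edge Computing, Online Auctions, Competitive Analysis, Recourse, Single-Sink Flow**

## I. Introduction

Short-term Service-Level Agreements (SLAs) let an application owner (AO) buy guaranteed edge service only when it is needed. Yu et al. [1] designed EA-Market, a truthful online auction for such leases. An AO states its demands, and the edge provider (EP) chooses the paths and servers. The competitive ratio grows logarithmically with the network size, even if all requests have the same unit value and duration.

Yu et al. attribute this loss to the finality of accepted requests. In their market, however, only the guarantee has been sold, and the routes still belong to the EP. The EP could honor every lease while moving some traffic to make room for newcomers. Since moves are disruptive, the natural question is quantitative. *If the EP may migrate $r$ units of traffic per unit admitted, how much of the logarithm remains?*

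Existing results leave this open in both directions. The classical lower bound [2] prescribes a destination for each request, whereas an asynchronous application can be served anywhere. Algorithms for online flows with recourse [3], [4] bound changes link by link, so their guarantees grow with path length.

Our main result is that, for anycast requests, migration divides the logarithm by essentially $1+r$. For small requests with bounded value range and duration, our contributions are as follows:

- We prove that every online algorithm with migration factor $r$ has ratio $\Omega(1+\log n/(1+r))$, even on a series-parallel network with one edge node.
- We design RP-Market, a truthful posted-price mechanism with re-provisioning. It matches the lower bound for $r\le(\log n)^{1-\delta}$, and is within $O(\log\log n)$ of it for all $r$.
- We show that a migration factor of $\Theta(\log n)$ is necessary and sufficient for a ratio independent of the network.
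- We separate the application types that [1] treats alike. Migration cannot remove the logarithm for synchronous or centralized applications, nor under binding delay bounds.

Sec. II reviews related work and Sec. III gives the model. Sec. IV contains the lower bounds, the mechanism and its analysis. Sec. V compares the guarantees, and Sec. VI concludes.

## II. Background and Related Work

### A. Online Admission and Pricing

Awerbuch, Azar and Plotkin [2] obtained a logarithmic ratio from exponential link prices, with a matching lower bound on a line. EA-Market [1] builds on these prices. Lavastida et al. [5] study irrevocable single-sink flows in acyclic networks of depth $d$. They achieve ratio $d+1$ and show that deterministic integral algorithms cannot do better.

Hathcock et al. [6] define *water levels* for online allocation under polymatroid constraints. Their model covers single-sink feasibility but does not charge for rearranging paths. Our prices combine a discrete form of their water levels with the exponential rule of [2]. The new parts of this paper are the migration lower bound and the re-provisioning algorithms.

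### B. Online Routing with Recourse

The migration factor comes from scheduling [7]. For circuits of unknown duration, Awerbuch et al. [8] achieve logarithmic congestion with logarithmically many reroutings. Closest to our work, Gupta, Kumar and Stein [3] and Krishnaswamy, Li and Suriyanarayana [4] maintain single-sink flows with congestion $2+\epsilon$ and $1+\epsilon$, respectively. Their total per-link change is $O_\epsilon(1)$ times the offline routing cost. This bounds migration by the average hop count, which can be polynomial in $n$. An upper bound shaped like ours is known for a different problem, online Steiner forest [9].

Several older ideas appear in our proofs. The hard network is a variant of the diamond graphs of [10]. Lemma 2 follows the truncation argument of Stein and Weiss [11] for sums of weak-$L^1$ functions. The path splicing in Lemma 3 recalls Pym's linking theorem [12], and the windows in Lemma 4 follow the periodic rebuilding of [13].

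## III. System Model

Table I lists the main notation. We write $\log$ for $\log_2$ and $x^+=\max\{x,0\}$.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathcal N,\mathcal L)$, $t$ | Edge network, virtual sink |
| $c_l$, $c(X)$ | Capacity of link $l$, total capacity leaving node set $X$ |
| $n$, $L$ | Network size, $\lceil\log n\rceil$ |
| $B_j$, $I_j$, $T_j$ | Demand vector, time slots, duration of request $j$ |
| $v_j$, $\gamma_j$, $\pi_j$ | Value, bid, price |
| $r$, $\theta$ | Migration factor, competitive ratio |

### A. Edge Network Model

As in [1], $\mathcal G$ is a directed graph with link bandwidths, and some nodes are edge nodes with computing resources. We assume that a unit of demand consumes the same resource vector in every request, so each edge node has a maximum processing rate. We represent this rate by a link of that capacity to a virtual sink $t\notin\mathcal N$.

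Nodes that cannot reach $t$ are deleted, and capacities are scaled so that the smallest is $1$. The *size* $n$ is the maximum of $|\mathcal N|$, the total capacity entering $t$, and $4$.

### B. Application Model

Request $j$ has a demand vector $B_j\in\mathbb R_{\ge0}^{\mathcal N}$, whose support is its set of sources. It asks for an interval $I_j$ of $T_j\le T_{\max}$ slots, beginning on arrival. We write $B(X)=\sum_{v\in X}B(v)$ and $|B|=B(\mathcal N)$.

A request is *anycast* if it is asynchronous in the sense of [1] and every simple path meets its delay bound. Its traffic may thus be split over any paths to $t$. All requests are anycast until Sec. IV-G.

### C. SLA Re-Provisioning Model

**Definition 1.** *A **routing** $f$ assigns a volume $f(p)\ge0$ to each simple path $p$ ending at $t$. The **utilization** of a link is its load divided by its capacity, and the **congestion** of $f$ is the largest utilization. A demand vector is **routable** if it has a routing of congestion at most $1$.* □

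By max-flow min-cut, $b$ is routable if and only if $b(X)\le c(X)$ for all $X\subseteq\mathcal N$. Whenever we splice paths we delete cycles, which only lowers loads.

The EP keeps a routing $f_j$ for each active lease, with total congestion at most $1$. It may change these routings at any arrival, but may never drop accepted traffic.

**Definition 2.** *A change from $(f_j)$ to $(f'_j)$ **migrates** volume $\sum_{j,p}(f_j(p)-f'_j(p))^+$. An algorithm has **migration factor** $r$ if, on every input, its total migrated volume is at most $r$ times its total admitted demand. For randomized algorithms, both are taken in expectation.* □

## IV. RP-Market: Online Mechanism Design

### A. Online Mechanism Preliminaries

Each AO has a private value $v_j$, bids $\gamma_j$, and is accepted or rejected immediately. As in [1], only the value can be misreported. Social welfare is the total value accepted. An algorithm is $\theta$-competitive if its expected welfare is always at least $S^{\mathsf{opt}}/\theta$, where $S^{\mathsf{opt}}$ is the offline optimum.

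We use the following versions of the two assumptions in [1].

**Assumption 1.** *$|B_j|\le v_j/T_j\le F\,B_j(s)$ for every request $j$ and each of its sources $s$.* □

**Assumption 2.** *$|B_j|\le1/\theta$ for every $j$, where $\theta$ is the ratio being guaranteed.* □

Put
$$M=\lceil\log(FT_{\max}+2)\rceil,\qquad \Gamma=4(1+\lfloor\log T_{\max}\rfloor).$$
After multiplying values by $|\mathcal N|+1$, Theorems 4 and 5 of [1] apply. They show that EA-Market is truthful, individually rational, budget-balanced, efficient and $O(L+M)$-competitive, with no migration.

### B. A Lower Bound for Every Migration Factor

**Theorem 1.** *For every $H\ge1$ there is a series-parallel network of size at most $3\cdot9^H$, with bidirectional links and one edge node, on which every online algorithm with migration factor $r$ has*
$$\theta\ \ge\ \frac1{88}\left\lfloor\frac{H}{24r+1}\right\rfloor .$$
*This holds for arbitrarily small single-source requests with $F=T_{\max}=1$, even if the algorithm is randomized and may accept requests partially.* □

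*Proof.* **Network.** A *level-0 block* is a two-hop path between a left and a right terminal, with a unit link in each direction on each hop. A *level-$i$ block* consists of three *stages* in series. Each stage consists of three level-$(i-1)$ blocks in parallel. The network is one level-$H$ block, whose right terminal is an edge node of capacity $N=3^H$.

A path *crosses* a block or stage if it runs through it from one terminal to the other. A level-$i$ block can carry exactly $3^i$ units of crossing traffic in each direction.

**Input.** To *visit* a level-0 block, issue requests of total demand $1$ at its middle node, with value equal to demand. To visit a higher block, take its stages in the order middle, left, right. In each stage, draw one of the three blocks uniformly at random and visit it. The input is a visit of the whole network, within one slot.

Offline, a visited level-$i$ block can deliver all its $3^i$ units to its right terminal. Indeed, by induction each visited sub-block delivers to its own right terminal. The left stage's traffic then crosses the middle stage through an unvisited block. The traffic of both crosses the right stage through its two unvisited blocks. Hence $S^{\mathsf{opt}}=N$.

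**One range of levels.** Fix the algorithm's coins and integers $a\ge0$, $K\ge1$ with $a+K\le H$. Consider one visit of a level-$(a+K)$ block. Let $Q_1,\dots,Q_m$, with $m=3^K$, be the level-$a$ blocks visited during it. "Time $k$" is the end of the visit of $Q_k$.

For a path $p$ from a source in $Q_1,\dots,Q_k$, let $\phi_k(p)$ be the expected number of blocks $Q_{k+1},\dots,Q_m$ that $p$ crosses, given all draws up to time $k$.

These future blocks lie in the *pending* stages, meaning the undrawn stages of the ancestors of $Q_k$ at levels $a+1,\dots,a+K$. There are at most $2K$ pending stages. The path $p$ is simple and has no endpoint inside one, so it either avoids the stage's links or crosses it once. Crossing a pending stage of the level-$i$ ancestor passes through $3^{i-1-a}$ level-$a$ blocks. Each of them is visited with probability $3^{a-i}$. Therefore
$$\phi_k(p)=\tfrac13\,\#\{\text{pending stages crossed by }p\}\le 2K/3. \tag{1}$$

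Let $\mu_k$ count the ancestors at these $K$ levels that contain $Q_k$ in their middle stage. Both side stages of such an ancestor are pending, and a path from $Q_k$ must cross one of them. So $\phi_k(p)\ge\mu_k/3$ for every path from $Q_k$.

The number $\mu_k$ depends only on $k$, and it is $\mathrm{Bin}(K,1/3)$ for uniform $k$. By Chebyshev's inequality, $\mu_k<K/6$ for at most an $8/K$ fraction of the indices.

Let $f^k$ be the routing at time $k$ of the traffic from $Q_1,\dots,Q_k$. Put $\Phi_k=\sum_pf^k(p)\phi_k(p)$, so that $\Phi_0=\Phi_m=0$. Let $V_k\le3^a$ be the demand admitted from $Q_k$. Let $R_k$ be the volume from $Q_1,\dots,Q_{k-1}$ migrated during the visit of $Q_k$.

By the tower property, $\mathbb E\Phi_k-\mathbb E\sum_pf^k(p)\phi_{k+1}(p)$ is the expected volume of $f^k$ that crosses $Q_{k+1}$. Since $f^k$ is feasible, this is at most $2\cdot3^a$. By (1), migrating one unit lowers the potential by at most $2K/3$. Thus
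$$\mathbb E\Phi_{k+1}\ge\mathbb E\Phi_k-2\cdot3^a-\tfrac{2K}{3}\,\mathbb ER_{k+1}+\tfrac13\mu_{k+1}\,\mathbb EV_{k+1}.$$
Sum over $k$ and use $\sum_k\mu_k\mathbb EV_k\ge\frac K6\big(\sum_k\mathbb EV_k-\frac8K3^{a+K}\big)$. This gives
$$\sum\nolimits_k\mathbb EV_k\le\frac{44}{K}\,3^{a+K}+12\sum\nolimits_k\mathbb ER_k .$$
Now sum over all $3^{H-a-K}$ visits at level $a+K$, and average over the coins. The total admitted demand $V$ satisfies
$$\mathbb EV\le 44N/K+12\,\mathbb ER^{(a)}. \tag{2}$$
Here $R^{(a)}$ counts a migration exactly when the smallest block containing both the migrated traffic's source and the current request has level in $(a,a+K]$.

**All ranges.** Let $W=\lfloor24r\rfloor+1$ and $K=\lfloor H/W\rfloor$. We may assume $K\ge1$. For $a=0,K,\dots,(W-1)K$, the quantities $R^{(a)}$ count disjoint migrations, so their expected sum is at most $r\,\mathbb EV$. Averaging (2) gives $\mathbb EV\le44N/K+\mathbb EV/2$. Hence $\mathbb EV\le88N/K$. □

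### C. Online Auction with Headroom

RP-Market separates admission from routing. Admission guarantees that $\alpha$ times the accepted demand is routable, for a *headroom* parameter $\alpha\ge1$. Routing uses this headroom to limit migration.

Let $\sigma=1/(\alpha(M+1))$. Let $\kappa(X)$ be the capacity leaving $X$ after every capacity is rounded down to an integer. Then $\kappa$ is submodular and integer-valued, and $\kappa(X)\le c(X)\le2\kappa(X)$. For $i\ge0$ define
$$E_i(b)=\max_{X\subseteq\mathcal N}\ \{\,b(X)-i\sigma\kappa(X)\,\}\ \ge 0 .$$
Maximizers are closed under union. Let $X_i(b)$ be the largest one, which a single minimum-cut computation finds. Let $b^T$ be the total demand of the leases accepted so far that cover slot $T$.

**Algorithm 1:** RP-Market, on arrival of request $j$

1. Set $\pi_j=\sum_{T\in I_j}\sum_{i=1}^{M}2^{i-1}B_j\big(X_i(b^T)\big)$.
2. Reject if $\gamma_j<\pi_j$, or if a source of $j$ lies in $X_M(b^T)$ for some $T\in I_j$.
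3. Otherwise accept, charge $\pi_j$, and add $B_j$ to $b^T$ for all $T\in I_j$.
4. After an acceptance, update the routing as in Sec. IV-D or IV-E.

**Lemma 1.** *If $i\ge i'\ge0$ and $\sum_v(b(v)-b'(v))^+\le(i-i')\sigma$, then $X_i(b)\subseteq X_{i'}(b')$.* □

*Proof.* Let $X=X_i(b)$, $Y=X_{i'}(b')$ and $\Delta=\kappa(X\cup Y)-\kappa(Y)$. Suppose $X\not\subseteq Y$. Maximality of $Y$ gives $b'(X\setminus Y)<i'\sigma\Delta$, so the integer $\Delta$ is at least $1$. Optimality of $X$ and submodularity give
$$b(X\setminus Y)\ge i\sigma\big(\kappa(X)-\kappa(X\cap Y)\big)\ge i\sigma\Delta.$$
Subtracting yields $(b-b')(X\setminus Y)>(i-i')\sigma$, a contradiction. □

In particular, $X_i(b)$ grows with $b$ and shrinks with $i$. For $|B|\le\sigma$ and $i\ge1$ we also obtain
$$E_i(b+B)-E_i(b)\le B\big(X_i(b+B)\big)\le B\big(X_{i-1}(b)\big). \tag{3}$$

**Theorem 2.** *If all $|B_j|\le\sigma$, then $\alpha b^T$ is always routable for every $T$. Under Assumption 1 and truthful bids, Algorithm 1 is moreover $(1+14\alpha(M+1))$-competitive.* □

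*Proof.* By Step 2 and (3), $E_{M+1}(b^T)$ stays $0$. So $\alpha b^T(X)\le\kappa(X)\le c(X)$ for all $X$.

Let $S$ be the online welfare and $\Psi=\sum_T\sum_{i=0}^{M-1}2^iE_i(b^T)$. When $j$ is accepted, the terms with $i\le1$ grow by at most $3T_j|B_j|$. By (3), the other terms grow by at most $4\pi_j$. The total is at most $7v_j$, so $\Psi\le7S$ at the end.

Every rejected request has $v_j<\pi_j$. For the second rejection rule, this holds because a source $s\in X_M(b^T)$ contributes at least $(2^M-1)B_j(s)>FT_{\max}B_j(s)\ge v_j$ to the price. By monotonicity, the inequality persists when the price is evaluated at the final vectors $b^T$.

In any slot, the optimum serves at most $2\kappa(X)$ demand from a set $X$. Also, evaluating $E_{i-1}(b)$ at $X_i(b)$ gives $\sigma\kappa(X_i(b))\le E_{i-1}(b)$. Hence
$$S^{\mathsf{opt}}-S\le\sum_T\sum_{i=1}^M2^{i-1}\cdot2\kappa\big(X_i(b^T)\big)\le\frac{2\Psi}{\sigma}\le\frac{14S}{\sigma}.\qquad\square$$

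### D. One-Shot Re-Provisioning

With headroom $2$, logarithmic migration suffices at every arrival, whatever the current routing is.

**Theorem 3.** *Let $f$ route $b$ with congestion at most $1$, and let $2(b+B)$ be routable. Then $b+B$ can be routed with congestion at most $1$ by migrating at most $(2L+2)|B|$ volume of $f$.* □

*Proof.* Consider the linear program that withdraws $x_p\in[0,f(p)]$ from each path, routes $B$ and the withdrawn traffic in the remaining capacity, and minimizes $\sum_px_p$. It is feasible, since everything may be withdrawn. Dualizing the capacity constraints, its value is the maximum over link lengths $\ell\ge0$ of
$$\sum_sB(s)y(s)+\sum_pf(p)\min\{\ell(p),\,1+y(s_p)\}-\sum_lc_l\ell_l. \tag{4}$$
Here $s_p$ is the source of $p$, and the *height* $y(v)$ is the $\ell$-distance from $v$ to $t$.

Keep $y$ fixed and lower each $\ell_{uv}$ to $(y(u)-y(v))^+$. Since $f$ respects capacities, (4) does not decrease. Now $\ell(p)=y(s_p)+\mathrm{up}(p)$, where $\mathrm{up}(p)$ is the total ascent of $y$ along $p$. Interpolate heights linearly along links, and call the first $\min\{1,\mathrm{up}(p)\}$ units of ascent *early*.

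For $z\ge0$ let $Z_z=\{v:y(v)>z\}$, $C(z)=c(Z_z)$ and $D(z)=(b+B)(Z_z)$. Let $U(z)$ be the $f$-weighted number of early ascents through height $z$. Then (4) equals
$$\int_0^\infty\big(D(z)+U(z)-C(z)\big)\,dz .$$
Put $W(z)=\int_z^\infty U$. For almost every $z$, three facts hold.

1. *The integrand is at most $|B|$.* The flow leaving $Z_z$ is at most $C(z)$. It equals $b(Z_z)$ plus the entering flow, which is at least $U(z)$.
2. *$D(z)\le C(z)/2$,* by the headroom.
3. *$W(z+1)\le D(z)$.* A path with early ascent above $z+1$ starts above $z$, and has at most one unit of early ascent.

Call $z$ *bad* if the integrand is positive. Then $Z_z\neq\emptyset$, so $C(z)\ge1$. Facts 2 and 3 give
$$U(z)>C(z)/2\ge\max\{1/2,\ W(z+1)\}.$$

Suppose the bad set has measure at least an integer $k\ge1$. Choose $0=z_0<\dots<z_k$ so that each $[z_i,z_{i+1}]$ contains bad measure exactly $1$. Then $z_{i+1}\ge z_i+1$. Writing $W_i=W(z_i)$ and integrating, we get
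$$W_i\ge W_{i+1}+\tfrac12\quad(i\le k-1),\qquad W_i\ge W_{i+1}+W_{i+2}\quad(i\le k-2).$$
So $W_0\ge\varphi^{k-1}/2$, where $\varphi$ is the golden ratio. But $W_0\le|b|\le n/2$, whence $k\le1+\log_\varphi n$. The bad set therefore has measure at most $2+\log_\varphi n\le2L+2$. Fact 1 completes the proof. □

### E. Re-Provisioning on a Small Budget

A budget of $r\ll L$ requires a different method. We split the arrivals into nested time windows and spend little migration on each nesting level. The difficulty is that congestion adds up over the levels. We avoid this by letting new traffic take over the routes of old traffic. Nothing departs in this subsection.

**Definition 3.** *An **$(m,\alpha,\beta)$-router** receives online at most $m$ demand vectors, called batches, whose sum is routable. After each batch, it routes everything received with congestion at most $\alpha$. Its **placed volume**, the sum over steps of $\sum_p(f^{\rm new}(p)-f^{\rm old}(p))^+$, is always at most $\beta$ times the volume received.* □

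Migrated volume equals placed volume minus received volume. Units with the same source are interchangeable, so a router need not track which lease owns them.

The first lemma routes most traffic with no migration, at a congestion that depends only on the number of batches.

**Lemma 2 (Filtering).** *Let $\lambda\ge1$. Given at most $m$ batches with routable sum, one can route part of each batch online and permanently, with congestion at most $2\lambda+1$. At all times, at most a $(1+\ln(m\lambda))/\lambda$ fraction of the received volume has been declined.* □

*Proof.* Maintain labels $h(v)\in[0,\lambda]$, initially $0$, with $h(t)=0$. Let
$$Z=\{v:h(v)=\lambda\},\qquad \Phi=\sum\nolimits_{uv}c_{uv}(h(u)-h(v))^+.$$

When a batch $B$ arrives, tentatively route in $\mathcal G-Z$ all of its demand that can reach $t$ there. Choose the routing whose utilizations, sorted in decreasing order, are lexicographically smallest. Only this batch's load is counted. For $z>0$, call a link of $\mathcal G-Z$ *light* if its utilization is below $z$. Let $X_z\supseteq Z$ be the set of nodes with no light path to $t$.

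Once a tentative path is outside $X_z$, it uses only light links. Otherwise we could shift a little of its remaining portion to a light path. Light links would stay light, no other link would gain load, and some non-light link would lose load. This contradicts minimality.

It follows that every non-light link has its tail in $X_z$, and that each path leaves $X_z$ at most once. All links from $X_z\setminus Z$ to the complement of $X_z$ are non-light. Their total capacity is therefore at most $|B|/z$.

Let $\psi(v)$ be the largest $z\in[1/m,\lambda]$ with $v\in X_z$, or $0$ if there is none. Decline the demand in $X_\lambda$ and keep the other paths. Then set $h\leftarrow\min\{\lambda,h+\psi\}$.

*Congestion.* Kept paths use only links of tentative utilization below $\lambda$. So the batch adds at most $\psi(u)+1/m$ to the utilization of link $uv$. It adds nothing if $u$ was already in $Z$. Over the batches that arrive while $u\notin Z$, the values $\psi(u)$ sum to at most $2\lambda$. The congestion is thus at most $2\lambda+1$.

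*Declined volume.* Terms of $\Phi$ with $u\in Z$ cannot grow. Every other term grows by at most $c_{uv}(\psi(u)-\psi(v))^+$. Integrating over the level sets of $\psi$, the batch raises $\Phi$ by at most
$$\int_0^\lambda\frac{|B|}{\max\{z,1/m\}}\,dz=|B|\,(1+\ln(m\lambda)).$$
All declined demand lies in the current $Z$. By routability, it is at most $c(\{h\ge z\})$ for every $z\in(0,\lambda]$. Averaging over $z$ bounds it by $\Phi/\lambda$. □

The next lemma fits one routing into the capacity held by another.

**Lemma 3 (Takeover).** *Let $\eta>1$, and let $g$ be a **host** routing of congestion at most $a$. Let a **guest** routing change online, with congestion always at most $(1-1/\eta)a$ and placed volume $P$. One can serve the guest traffic online with placed volume at most $P$, while evicting at most $\eta P$ host traffic. The guests and the remaining hosts together have congestion at most $a$.* □

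*Proof.* Treat the guest's paths as suggestions. Suppose it places volume $x$ on $p$. If no link of $p$ carries remaining host traffic, use $p$. Otherwise let $l$ be the first such link, and let $p'$ be a host path through $l$ with remaining volume $x'>0$.

Put $z=\min\{x,x'/\eta\}$ and evict $\eta z$ from $p'$. Send $z$ along $p$ up to the tail of $l$, and then along $p'$. Repeat with the remaining $x-z$. Each round exhausts either $x$ or a host path. When the guest removes volume from a suggested path, remove the corresponding spliced traffic.

On any link, the borrowed host suffixes carry at most $1/\eta$ of the load evicted from that link. If the link still carries host traffic, no portion of a suggested path has ever been used on it. Its load is then at most its original load. Otherwise its utilization is at most $a/\eta+(1-1/\eta)a=a$. □

Evicted traffic needs a temporary route. Because it was known when the current window began, such routes can be planned offline.

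**Lemma 4 (Composition).** *Let $d\ge1$ be an integer and $q\ge2$. Suppose we have an $(m_1,\alpha_1,\beta_1)$-router and an $(m_2,\alpha_2,\beta_2)$-router, with $\alpha_1\ge\max\{4\alpha_2,(d+1)q\}$. Then there is an*
$$(m_1m_2,\ \ \alpha_1+q^{1-d},\ \ \beta_1+13d\beta_2)\text{-router.}\qquad\square$$

*Proof.* Divide the batches into windows of $m_2$. The first router receives each completed window as a single batch, so its routing $g$ is fixed during a window. Let $g^*$ route the same demand as $g$ with congestion at most $1$. Set aside the scaled copies $w_1g,\dots,w_dg$, where $w_i=q^{1-i}/2$ and hence $\sum_iw_i\le1$.

Stream $1$ is the current window's traffic, with paths suggested by a fresh copy of the second router. Apply Lemma 3 to it with host $w_1g$, $a=\alpha_1/2$ and $\eta=2$. This is allowed because $\alpha_2\le\alpha_1/4$.

For $1\le i\le d$, stream $i+1$ is the traffic evicted from $w_ig$. Assign each evicted unit to unused volume of $w_ig^*$ with the same source. These paths have congestion at most $w_i$. For $i<d$, treat them as suggestions and apply Lemma 3 with host $w_{i+1}g$, $a=w_{i+1}\alpha_1$ and $\eta=1+1/d$. This is allowed because
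$$(1-1/\eta)\,a=\frac{w_i\alpha_1}{(d+1)q}\ge w_i.$$
Stream $d+1$ uses its assigned paths directly. The total congestion is at most $\alpha_1+w_d\le\alpha_1+q^{1-d}$.

When the window ends, discard the temporary routes and return all evicted traffic to $g$. Then hand the window to the first router.

If stream $1$ has placed volume $P$, each later stream has volume at most $2(1+1/d)^{d-1}P\le6P$. Each is placed twice, once on eviction and once on return. So the window adds at most $(1+12d)P\le13dP$ placed volume, and $P$ is at most $\beta_2$ times the window's demand. □

Start from an $(m,\alpha_0,2)$-router and apply Lemma 4 a total of $k-1$ times, always using it as the second router. This gives an
$$\big(m^k,\ \ \max\{4\alpha_0,(d+1)q\}+(k-1)q^{1-d},\ \ 26dk\big)\text{-router}. \tag{5}$$

**Lemma 5.** *If $K$ is a power of $8$, there is a $(2^K,\,2050K,\,2)$-router.* □

*Proof.* For $K=1$, route each of the two batches separately with congestion at most $1$.

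For $K\ge8$, run Lemma 2 with $m=2^K$ and $\lambda=512K$. Since $1+\ln(m\lambda)\le2K$, it declines at most a $1/256$ fraction of the volume. Pass the declined part of each batch to the router (5), built from the router for $K/8$ with $k=8$, $d=1$ and $q=2$.

The placed volume per unit received is at most $1+208/256\le2$. The congestion is at most $(1024K+1)+(1025K+7)\le2050K$. □

### F. Analysis of the Online Mechanism

**Theorem 4.** *For anycast requests satisfying Assumptions 1 and 2, there is a deterministic mechanism with migration factor $r$ and the following competitive ratio.*

- *(a) If $r\ge2L+2$, then $\theta=1+28(M+1)$, and the migration bound holds at every arrival.*
- *(b) If $r\le L^{1-\delta}$ with $0<\delta\le1$, then $\theta=O\!\big(\frac{M\Gamma}{\delta}\cdot\frac{L}{1+r}\big)$.*
- *(c) If $r<2L+2$, then $\theta=O\!\big(M\Gamma\cdot\frac{L\log L}{1+r}\big)$.* □

*Proof.* With $\theta=1+14/\sigma$, Assumption 2 implies the size condition of Theorem 2. For (a), take $\alpha=2$ and apply Theorem 3 at each acceptance. Departures require no migration.

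For (b), set $d=\lceil1/\delta\rceil+1$ and $q=\max\{2,L^\delta\}$. For (c), set $d=\lceil\log L\rceil+1$ and $q=2$. In both cases it suffices to prove $\theta=O(M\Gamma dL/(1+r))$. If $r<26d$, we run EA-Market, which already meets this bound.

Otherwise let $k=\lfloor r/(26d)\rfloor$, and let $K$ be the least power of $8$ with $kK\ge L$. In both cases we have $K=O(dL/r)$, $q=O(L/r)$ and $kq^{1-d}=O(1)$. Lemma 5 and (5) thus give a $(2^L,\alpha',r)$-router with $\alpha'=O(dL/r)$. Run Algorithm 1 with $\alpha=\Gamma(\alpha'+1)$.

It remains to handle departures and to form batches. A lease with $2^i\le T_j<2^{i+1}$ contains a slot $T'$ divisible by $2^i$. Put it in group $(i,T')$, using the first such slot. All leases of a group share a slot, so by Theorem 2 their sum is routable with capacities $c/\alpha$. Give each group its own router on these capacities. The router treats expired leases as dummy traffic.

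New traffic of a group waits on arbitrary paths until its volume reaches $1/\alpha$, and then enters the router as one batch. There are at most $n\le2^L$ batches. Waiting adds at most $1$ to the group's congestion and one placement per unit. The migration factor is therefore at most $r$.

In slot $T$, group $(i,T')$ can have active leases only if $|T-T'|<2^{i+1}$. This allows at most four groups per $i$, and $\Gamma$ in all. The real congestion is at most $\Gamma(\alpha'+1)/\alpha=1$, and Theorem 2 gives the ratio. □

**Theorem 5.** *The mechanisms of Theorem 4 are truthful, individually rational and budget-balanced. They use a number of arithmetic operations and linear programs polynomial in $n$, $T_{\max}$ and the number of requests, each program having polynomially many variables and constraints.* □

*Proof.* For EA-Market this is shown in [1]. In Algorithm 1, neither the price nor the second rejection rule depends on the bid, and migration never affects an accepted guarantee. Each AO thus faces a take-it-or-leave-it offer at a non-negative price. This gives the three economic properties.

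Prices need only minimum cuts. Theorem 3 needs one linear program, with the new flow written in link variables, and adds $O(n^2)$ paths. The lexicographic routing in Lemma 2 needs polynomially many linear programs.

We finally count the path-volume records held by a router. Each round in Lemma 3 exhausts a record. So if the two routers of Lemma 4 hold at most $s_1$ and $s_2$ records, their composition holds $O(d^2)(s_1+m_2s_2+n^2)$. By induction, the router of Lemma 5 holds $2^{O(K)}n^2$ records, and the router (5) holds $2^{O(K+dk)}n^2$. This is polynomial in $n$, since $K$ and $dk$ are $O(L)$. □

### G. Centralized, Synchronous and Delay-Bounded Applications

In [1], a synchronous application sends the same fraction of every source's demand to each instance, and a centralized application has a single instance. Either requirement can prescribe a destination, and so can a delay bound. The line argument of [2] then applies, and migration does not help against it.

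**Theorem 6.** *For every $H\ge1$ and each class below, there is a network of size $O(2^H)$ on which every online algorithm has $\theta\ge(H+1)/2$, even with unlimited migration:*

- *two-source synchronous requests;*
- *two-source centralized requests;*
- *single-source asynchronous requests with delay bounds.*

*The requests can be arbitrarily small, with $F\le2$ and $T_{\max}=1$.* □

*Proof.* Take a directed path $u_0,\dots,u_m$ with $m=2^H$ unit links. For $a<b$ we define a request that must use every link between $u_a$ and $u_b$, and needs no other link of the path.

For the first two classes, make every node an edge node of capacity $2$, and place equal demands at $u_a$ and $u_b$. Every instance must be reachable from $u_b$, so it lies at or beyond $u_b$.

For the third class, give the path links delay $1$. Join each $u_i$ to a separate edge node of capacity $m$ by a unit link of delay $2(m-i)+1$. A request at $u_a$ with delay bound $2m+1-a-b$ can leave the path at $u_i$ exactly when $i\ge b$.

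In phase $i=0,\dots,H$, issue requests of total rate $1$ for each of the $2^i$ dyadic intervals of length $m/2^i$. Values equal total demands. Let $x_i$ be the expected rate accepted in phase $i$. The capacity of the path gives $\sum_i2^{-i}x_i\le1$.

The input may stop after any phase $k$, when the optimum can accept rate $2^k$. So $\sum_{i\le k}x_i\ge2^k/\theta$. Multiplying by $2^{-k}$ and summing over $k$ gives $(H+1)/\theta\le2$. □

### H. Discussions

**Implications for congestion minimization.** The input of Theorem 1 is routable. A router with congestion $\alpha$ could therefore admit a $1/\alpha$ fraction of each of its requests. The lower bound thus also applies to the congestion of online splittable single-sink routing, for which Secs. IV-D and IV-E give the corresponding upper bounds.

**The remaining gap.** When $r=L^{1-o(1)}$ and $r<2L+2$, our bounds differ by a factor $O(\log L)$. It comes from the $d$ rounds of eviction in Lemma 4. We do not know whether it can be removed.

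**Modeling limits.** Migration is measured by volume and treated as instantaneous. In parts (b) and (c) of Theorem 4 it is amortized, and we have not optimized the dependence on $F$ and $T_{\max}$. The constants are large, and we report no simulations.

## V. Performance Comparison

Table II compares worst-case ratios for small requests and constant $F$, $T_{\max}$ and $\delta$.

TABLE II: Competitive Ratios

| Requests | Migration factor | EA-Market [1] | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Anycast | $r\le L^{1-\delta}$ | $O(L)$ | $O(L/(1+r))$ | $\Omega(L/(1+r))$ |
| Anycast | $r<2L+2$ | $O(L)$ | $O(L\log L/(1+r))$ | $\Omega(L/(1+r))$ |
| Anycast | $r\ge2L+2$ | $O(L)$ | $O(1)$ | $1$ |
| Synchronous, centralized or delay-bounded | Unlimited | $O(L)$ | None | $\Omega(L)$ |

## VI. Conclusions

We asked what an edge provider gains by re-provisioning leases whose routes its customers never see. For small anycast requests with bounded value range and duration, the best competitive ratio at migration factor $r$ is $1+\log n/(1+r)$ up to a constant factor, apart from an $O(\log\log n)$ gap when $r$ is close to $\log n$. Truthful posted prices attain these bounds. Once an application or its delay bound can prescribe where its traffic is processed, no amount of migration removes the logarithmic loss.
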